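# When is the empirical out-of-sample relative loss informative? High-dimensional limits for general stationary returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Parolya and Thorsén found the high-dimensional limits of the true and the empirical out-of-sample losses of minimum variance portfolios when returns are linear transformations of independent variables. We determine these limits for stationary returns with general dependence across assets, linear or nonlinear short-range dependence over time, and $2+\epsilon$ moments. One matrix fixed-point equation governs all cases. For a randomly oriented market we prove that the empirical relative loss never understates the true one asymptotically, that the known ranking of the estimators persists, and that the empirical loss is consistent exactly when the standardized returns are nearly orthogonal and of nearly equal length. For special orientations the empirical loss can be negative and the ranking can be reversed. The earlier limits are shown to hold for well-conditioned CCC-GARCH returns.

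**Keywords:** minimum variance portfolio; shrinkage estimator; random matrix theory; nonlinear time series; parameter uncertainty

## 1 Introduction

In the theory of Markowitz (1952), the global minimum variance (GMV) portfolio is the efficient portfolio that requires no estimate of expected returns. For $p$ assets with covariance matrix $\Sigma$, its weights and variance are

$$w_{GMV}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad V_{GMV}=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$

Replacing $\Sigma$ by the sample covariance matrix $S_n$ of the returns $y_1,\dots,y_n$ gives the traditional estimator $\hat w_S$. Frahm and Memmel (2010) and Bodnar, Parolya and Schmid (2018) shrink it towards a deterministic target $b$ with $b^\top\mathbf 1=1$. Their estimators are $\hat w_j=\hat\alpha_j\hat w_S+(1-\hat\alpha_j)b$, where

$$1-\hat\alpha_{FM}=\frac{p-3}{(n-p+2)(\hat R-1)},\qquad 1-\hat\alpha_{BPS}=\frac{p/n}{(1-p/n)^2(\hat R-1)+(p/n)^2},$$

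and $\hat R=\mathbf 1^\top S_n^{-1}\mathbf 1\; b^\top S_nb$.

A portfolio $w$ has out-of-sample variance $V_w=w^\top\Sigma w$ and relative loss $L_w=V_w/V_{GMV}-1$. Let $S_{out}$ be the sample covariance matrix of the next $m$ returns, and suppose that $p/n\to c\in(0,1)$ and $p/m\to\tilde c\in(0,1)$. The empirical versions of the two measures are

$$\hat V_w=w^\top S_{out}w,\qquad \hat L_w=(1-\tilde c)\,\mathbf 1^\top S_{out}^{-1}\mathbf 1\,\hat V_w-1 .$$

Bodnar, Parolya and Thorsén (2021), henceforth BPT, assume that the standardized returns are independent over time and have i.i.d. components with $4+\epsilon$ moments. For bounded $L_b$ they prove that $L_{\hat w_j}$ and $\hat L_{\hat w_j}$ both approach

$$\alpha^2\frac c{1-c}+(1-\alpha)^2L_b,\qquad \alpha=1,\quad \frac{L_b}{L_b+c},\quad \frac{(1-c)L_b}{c+(1-c)L_b},\tag{1.1}$$

for $j=S,FM,BPS$, respectively. Vector autoregressive (VAR) and GARCH returns are examined there only by simulation.

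Later random matrix results relax this model in several ways. Independent components can be replaced by concentration of quadratic forms (Bai and Zhou, 2008; Yaskov, 2016; Fan et al., 2026; Ma and Misiakiewicz, 2026). A random radial factor is treated by El Karoui (2010, 2013) for portfolios and by Xie (2026) for spectra. Linear time dependence is studied by Atanasov et al. (2024), Moniri and Hassani (2024) and Deitmar (2026). For scalar BEKK returns, Ding and Zheng (2022) show when the spectrum departs from the i.i.d. one, without identifying the new limit.

The closest antecedent of our equation is in Niu et al. (2025). They describe the expected inverse of a matrix built from independently sampled rows by the case $\ell=1$ of (2.2) below, for sample sizes of order at least $p\log p$. That case also has the form of an M-estimating equation for location and scatter (Maronna, 1976).

We find the limits of all four performance measures in the proportional regime without independence over time, a linear structure, concentration of quadratic forms, or bounds on $\Sigma$ and $L_b$. To our knowledge, no such limits were available for general nonlinear time series. We then determine when they reduce to (1.1), and which conclusions of BPT survive when they do not.

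Sections 2 and 3 treat the true and the empirical measures. Section 4 applies the results to specific models, and Section 5 summarizes. The proofs are in the appendix (Section 6).

## 2 Out-of-sample variance and relative loss

Let

$$y_t=\mu+\Gamma x_t,\qquad \Sigma=\Gamma\Gamma^\top,\tag{2.1}$$

with $\Gamma$ nonsingular. The process $x_t=\Psi(\varepsilon_t,\varepsilon_{t-1},\dots)$ is driven by i.i.d. innovations $\varepsilon_t$ and has mean zero and covariance matrix $I$. All these objects may depend on $n$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and trace norms. Let $\bar x_N$ and $T_N$ be the sample mean and the sample covariance matrix (with divisor $N$) of $x_1,\dots,x_N$.

The following assumptions are in force throughout.

**(B1)** For some $r>1$, $\sup_{|u|=1}E|u^\top x_0|^{2r}$ is bounded in $n$.

**(B2)** There are integers $q\ge0$ with $q+1=n^{o(1)}$ and $(q+1)\Delta\to0$, where $\Delta=E|x_0-E(x_0\mid\varepsilon_{-q},\dots,\varepsilon_0)|^2$.

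**(B3)** $|\bar x_N|+\|T_N^{-1}\|=O_P(1)$ for $N\in\{n,m\}$.

Assumption (B3) keeps the sample covariance matrices away from singularity. All three assumptions are verified for concrete models in Section 4. For almost sure statements we add:

**(AS)** The $x_t$ are i.i.d., $r>2$, and the quantity in (B3) is almost surely eventually bounded, both for the estimation window and for the evaluation window.

Choose any block length $\ell=n^{o(1)}$ with $q\log n/\sqrt\ell\to0$. For i.i.d. returns take $q=0$ and $\ell=1$. Put

$$z_t=(1,x_t^\top)^\top,\qquad Z=(z_1,\dots,z_\ell),\qquad J=\operatorname{diag}(0,I_p).$$

For a positive definite $(p+1)\times(p+1)$ matrix $P$ and symmetric $H$, let $M=Z^\top P^{-1}Z/N$ and

$$F_N(P)=\frac1\ell E\big[Z(I+M)^{-1}Z^\top\big],$$

$$F_N'(P)[H]=\frac1\ell E\Big[Z(I+M)^{-1}\,\frac{Z^\top P^{-1}HP^{-1}Z}N\,(I+M)^{-1}Z^\top\Big].$$

**Lemma 2.1.** *For large $n$ and $N\in\{n,m\}$, the equations*

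$$P_N=F_N(P_N),\qquad D_N=J+F_N'(P_N)[D_N]\tag{2.2}$$

*have a unique solution with $P_N$ positive definite and $D_N$ symmetric. Moreover $P_N\preceq I$, and $\|P_N^{-1}\|$ and $\|D_N\|$ are bounded. Let $Q_N$ and $Q_N^{(2)}$ be the lower right $p\times p$ blocks of $P_N^{-1}$ and $P_N^{-1}D_NP_N^{-1}$. Then, for all deterministic unit vectors $u,v$,*

$$u^\top(T_N^{-1}-Q_N)v\to0,\qquad u^\top(T_N^{-2}-Q_N^{(2)})v\to0$$

*in probability, and almost surely under (AS).*

The matrix $\Gamma$ and the target enter the limits only through

$$e=V_{GMV}^{1/2}\,\Gamma^{-1}\mathbf 1,\qquad \beta=V_{GMV}^{-1/2}\,\Gamma^\top b .$$

These vectors satisfy $|e|=1$, $\beta^\top e=1$ and $|\beta|^2=1+L_b$. Define

$$\kappa_N=\frac1{e^\top Q_Ne},\qquad \Lambda_S=\kappa_n^2\,e^\top Q_n^{(2)}e-1,\qquad \chi=\kappa_n\,\beta^\top Q_ne-1,$$

$$\Lambda(\alpha)=\alpha^2\Lambda_S+2\alpha(1-\alpha)\chi+(1-\alpha)^2L_b .$$

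With $R=(1+L_b)/\kappa_n\ge1$, put $\alpha_S=1$ and

$$1-\alpha_{FM}=\frac c{(1-c)(R-1)},\qquad 1-\alpha_{BPS}=\frac c{(1-c)^2(R-1)+c^2}.$$

The FM intensity is singular at $R=1$. In Theorems 2.2 and 3.1, statements about $\hat w_{FM}$ therefore assume $\liminf R>1$. This holds whenever $\liminf L_b>0$, and automatically in Theorem 3.2.

**Theorem 2.2.** *For all sequences $\Gamma$ and $b$, and for $j\in\{S,FM,BPS\}$,*

$$L_{\hat w_j}-\Lambda(\alpha_j)=\frac{V_{\hat w_j}}{V_{GMV}}-1-\Lambda(\alpha_j)\to0$$

*in probability, and almost surely under (AS).*

The term $\chi$ has no counterpart in (1.1). It appears because $Q_n$ need not be a multiple of the identity, so that $\hat w_S$ may be asymptotically biased.

## 3 Empirical out-of-sample variance and relative loss

The main result covers the same four portfolios as Theorems 3.1 and 3.2 of BPT. No gap is required between the estimation and evaluation windows.

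**Theorem 3.1.** *For all sequences $\Gamma$ and $b$, and for $w\in\{b,\hat w_S,\hat w_{FM},\hat w_{BPS}\}$,*

$$\frac{\hat V_w}{V_w}\to1,\qquad \frac{1+\hat L_w}{1+L_w}-\frac{1-\tilde c}{\kappa_m}\to0 .$$

*Consequently, for $j\in\{S,FM,BPS\}$,*

$$\hat L_{\hat w_j}-\Big(\frac{1-\tilde c}{\kappa_m}\big(1+\Lambda(\alpha_j)\big)-1\Big)\to0 .$$

*The convergence is in probability, and almost sure under (AS). The statement about $\hat V_w$ needs (B3) only for $N=n$ and holds for every $\tilde c\in(0,\infty)$.*

Thus empirical variances always compare the strategies correctly in the limit, whereas $1+\hat L_w$ is distorted by the factor $(1-\tilde c)/\kappa_m$. The distortion is controlled by

$$\Theta_n=\frac1\ell\,E\Big\|\frac1pX^\top X-I_\ell\Big\|_*,\qquad X=(x_1,\dots,x_\ell).$$

This measures how far consecutive standardized returns are from being orthogonal and of length $\sqrt p$.

**Theorem 3.2.** *If $\ell\,\Theta_n\to0$, then for all $\Gamma$ and $b$,*

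$$\kappa_n\to1-c,\qquad \kappa_m\to1-\tilde c,\qquad \Lambda_S\to\frac c{1-c},\qquad \chi=o(|\beta|).$$

*Hence $L_{\hat w_j}$ and $\hat L_{\hat w_j}$ approach (1.1), and $(1+\hat L_b)/(1+L_b)\to1$.*

Replacing $\Gamma$ by $\Gamma O$ with $O$ orthogonal leaves $\Sigma$ unchanged. It only alters the orientation of the process relative to the GMV and target portfolios. The next theorem describes most orientations, for every process satisfying (B1)–(B3).

**Theorem 3.3.** *Replace $\Gamma$ by $\Gamma O$, where $O$ is Haar distributed and independent of the innovations. Let $w$ be any of the four portfolios. Then:*

1. *$1+\hat L_w\ge(1-o_P(1))(1+L_w)$ and $L_{\hat w_S}\ge c/(1-c)-o_P(1)$.*
2. *$L_{\hat w_{BPS}}\le L_{\hat w_{FM}}+o_P(1)$ and $L_{\hat w_{FM}}\le L_{\hat w_S}+o_P(1)$. The same inequalities hold for the empirical losses.*
3. *$(1+\hat L_w)/(1+L_w)\to1$ in probability if and only if $\Theta_n\to0$.*

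In their simulations with dependent returns, BPT saw their ranking persist and their formulas err on the low side. Parts 1 and 2 give a rigorous form of these observations. Example 4.2 shows that both parts can fail for special orientations.

**Corollary 3.4.** *For the conclusions of Theorem 3.2 to hold for all $\Gamma$ and $b$, the condition $\Theta_n\to0$ is necessary and $\ell\,\Theta_n\to0$ is sufficient. For i.i.d. returns they hold if and only if $|x_0|^2/p\to1$ in probability.*

## 4 Data-generating models

We first consider the three kinds of process simulated by BPT. A sequence of matrices is called *well conditioned* if its eigenvalues stay in a compact subset of $(0,\infty)$.

**Proposition 4.1.** *Assumptions (B1)–(B3) hold in each of the following models.*

1. *The components of all $x_t$ are i.i.d. with a fixed law having $2r>2$ moments. Here $\ell=1$ and $\Theta_n\to0$, and (AS) holds if $r>2$.*
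2. *The returns follow a stationary Gaussian VAR(1) with coefficient matrix $\Phi$, where $\sup_n\|\Phi\|<1$, and with a well-conditioned innovation covariance matrix. Here $\Theta_n\not\to0$ if $\operatorname{tr}(\Phi^k)/p\not\to0$ for some fixed $k\ge1$.*
3. *The returns follow the stationary CCC-GARCH model*
$$y_{it}-\mu_i=\sigma_{it}\eta_{it},\qquad \sigma_{it}^2=a_{i0}+(a_{i1}\eta_{i,t-1}^2+a_{i2})\sigma_{i,t-1}^2,$$
*with nonnegative coefficients and i.i.d. $\eta_t\sim N(0,\Omega)$. The correlation matrix $\Omega$ and $\operatorname{diag}(a_{i0})$ are well conditioned, and $\sup_{i,n}E(a_{i1}\eta_{i0}^2+a_{i2})^2<1$. Here $\ell\,\Theta_n\to0$.*

Part 1 shows that our theorems contain the limit theorems of BPT. In their VAR design $\operatorname{tr}(\Phi^2)/p\to0.27$, which is in line with the departure from (1.1) that they report.

Their GARCH coefficients satisfy the moment condition in part 3. So, under the conditioning stated there, (1.1) is exact for that model, although their simulation suggested a small departure. Note that $L_b$ must be computed from the unconditional covariance matrix, whose entries are $\Omega_{ik}E(\sigma_{it}\sigma_{kt})$.

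**Example 4.2.** Let the $x_t$ be independent copies of $(\sigma\xi_1,\sqrt\tau\xi_2,\dots,\sqrt\tau\xi_p)^\top$ with $\xi\sim N(0,I)$. The pair $(\sigma^2,\tau)$ is independent of $\xi$ and has a fixed law on a compact subset of $(0,\infty)^2$, with $E\sigma^2=E\tau=1$. Let $e$ be the first coordinate vector, and let $\delta$ solve $E[\delta\tau/(1+\delta\tau)]=c$. Then $\chi=0$ and

$$\kappa_n\to E\frac{\sigma^2}{1+\delta\tau},\qquad \Lambda_S\to\delta\,\frac{E[\sigma^2\tau/(1+\delta\tau)^2]}{E[\tau/(1+\delta\tau)^2]}.\tag{4.1}$$

The choice $\sigma^2=\tau$ is the elliptical case studied by El Karoui (2013).

Now take $c=\tilde c=1/4$ and $L_b=1$. Let $\tau$ equal $\epsilon$ or $2-\epsilon$ with equal probabilities, and put $\sigma^2=2-\tau$. As $\epsilon\downarrow0$ we have $\delta\to1/2$, and the limits in (4.1) tend to $1$ and $0$. The limiting losses tend to the following values.

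| | $\hat w_S$ | $\hat w_{FM}$ | $\hat w_{BPS}$ |
|---|---|---|---|
| true loss | $0$ | $1/9$ | $4/25$ |
| empirical loss | $-1/4$ | $-1/6$ | $-13/100$ |

For small fixed $\epsilon$, the ranking of BPT is therefore fully reversed and every empirical loss is negative. This happens with i.i.d. returns that have all moments.

## 5 Summary

Equations (2.2) determine the true and the empirical out-of-sample performance of the four portfolios for a broad class of stationary returns. The empirical variance is always consistent in ratio. The empirical relative loss need not be, and for random orientations it is consistent exactly when $\Theta_n\to0$.

For dependent returns we prove convergence in probability only. The two conditions in Corollary 3.4 then differ by the factor $\ell$, which can be taken to be a power of $\log n$ when memory decays geometrically.

## 6 Appendix

Let $N\in\{n,m\}$, $d=p+1$, $F=F_N$ and $\gamma=\min(1-1/r,1/2)$. Constants $C$ do not depend on $n$. The symbols $u,v$ denote arbitrary deterministic sequences of unit vectors, so bounds are uniform in them. Matrix error terms refer to the spectral norm. By Burkholder's inequality, a sum of $k$ martingale differences with $L^r$ norms at most one has $L^r$ norm at most $Ck^{1-\gamma}$.

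Put $\tilde z_t=E(z_t\mid\varepsilon_{t-q},\dots,\varepsilon_t)$. This sequence is $q$-dependent, obeys the moment bound in (B1), and has $E\tilde z_t\tilde z_t^\top\preceq I$. A tilde marks objects built from it.

Let $W=N^{-1}\sum_{t\le N}z_tz_t^\top$. The diagonal blocks of $W^{-1}$ are $1+\bar x_N^\top T_N^{-1}\bar x_N$ and $T_N^{-1}$, so $\|W^{-1}\|=O_P(1)$. The lower right block of $W^{-1}JW^{-1}$ is $T_N^{-2}$.

We have $|(v^\top Wv)^{1/2}-(v^\top\tilde Wv)^{1/2}|\le\vartheta$ for all unit $v$, where $\vartheta^2=N^{-1}\sum|z_t-\tilde z_t|^2$ has mean $\Delta$. Hence, for $A\succeq0$,

$$\|(W+A)^{-1}-(\tilde W+A)^{-1}\|=O_P(\sqrt\Delta).\tag{6.1}$$

We also have

$$u^\top T_Nv-u^\top v\to0.\tag{6.2}$$

Indeed, passing to $\tilde x_t$ costs $O_P(\sqrt\Delta)$. Splitting the averages of $(u^\top\tilde x_t)(v^\top\tilde x_t)$ and $u^\top\tilde x_t$ into $q+1$ i.i.d. subsequences bounds their $L^r$ fluctuations by $C((q+1)/N)^\gamma$. Under (AS) the deviation probabilities are $O(N^{-r/2})$, so the convergence is almost sure.

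### Three technical lemmas

**Lemma 6.1.** *(a) The map $F$ is increasing and concave in the semidefinite order, $0\preceq F\preceq I$, and $F(\theta P)\succeq\theta F(P)$ for $0<\theta\le1$.*

*(b) The linear map $F'(P)$ preserves the semidefinite order. If $-\theta P\preceq H\preceq\theta P$ with $\theta\le1/2$, then*

$$0\preceq F(P)+F'(P)[H]-F(P+H)\preceq2\theta^2I .$$

*(c) If $P$ is well conditioned, then $\tilde F(P)-F(P)=o(1)$.*

*Proof.* We have

$$u^\top Z(I+M)^{-1}Z^\top u=\min_w\big\{|Z^\top(u-w)|^2+Nw^\top Pw\big\},$$

with minimizer $w_0=N^{-1}P^{-1}Z(I+M)^{-1}Z^\top u$. This gives (a), and also $u^\top F'(P)[H]u=(N/\ell)E\,w_0^\top Hw_0$.

Replacing $P$ by $P+H$ changes the minimum by

$$Nw_0^\top Hw_0-N^2w_0^\top H(ZZ^\top+NP+NH)^{-1}Hw_0 .$$

The subtracted term lies between $0$ and $2\theta^2Nw_0^\top Pw_0\le2\theta^2|Z^\top u|^2$. This proves (b).

Comparison with $w=u$ gives $w_0^\top Pw_0\le u^\top Pu$. So for well-conditioned $P$, the square root of the minimum changes by at most $C\|Z-\tilde Z\|_F$ when $Z$ is replaced by $\tilde Z$. Since $E\|Z-\tilde Z\|_F^2=\ell\Delta$, (c) follows. ∎

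The next lemma adapts Bernstein's blocking method. The usual rank inequality does not control bilinear forms, so the deleted observations need a separate argument.

**Lemma 6.2.** *In this lemma let $\ell\le\sqrt N$ be any block length with $q\log n/\sqrt\ell\to0$. Put*

$$k=\lfloor N/(\ell+q)\rfloor-2,\qquad \rho=(q\log n/\sqrt\ell)^{1-1/r}+\ell/N .$$

*For a shift $t_0\in\{0,\dots,\ell+q-1\}$, let $Z_i$ have the columns $\tilde z_t$ with $t\in t_0+(i-1)(\ell+q)+\{1,\dots,\ell\}$, and let $W^\circ=N^{-1}\sum_{i\le k}Z_iZ_i^\top$. Let $A\succeq\omega I$ be deterministic, where $\omega\in(0,1]$ may depend on $n$. Then, for some deterministic shift,*

$$0\le u^\top\big[(W^\circ+A)^{-1}-(\tilde W+A)^{-1}\big]u=O_P(\rho/\omega^2).$$

*Proof.* Write $\phi(B)=u^\top(B+A)^{-1}u$. For $0<i<k$, let $U_i$ contain the $q$ columns between $Z_i$ and $Z_{i+1}$. Let $U_0$ and $U_k$ contain the $O(\ell)$ remaining columns at the two ends.

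Call $i$ *heavy* if $i\in\{0,k\}$ or $\|U_i\|_F^2>N\sqrt\ell$. An interior index is heavy with probability at most $Cq/\sqrt\ell$. Obtain $W^+$ from $W^\circ$ by adding $U_iU_i^\top/N$ for every heavy $i$. Obtain $W^-$ from $W^\circ$ by deleting the blocks adjacent to heavy gaps. Then $W^-\preceq W^\circ\preceq W^+\preceq\tilde W$, so it suffices to bound two differences.

*Light gaps.* The matrix $\Xi=\tilde W-W^+$ is a sum of independent positive semidefinite matrices of norm at most $\sqrt\ell$, and $E\Xi\preceq I$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives

$$E\|\Xi\|\le C(\|E\Xi\|+\sqrt\ell\log d)\le C\sqrt\ell\log n .$$

With $G=(\tilde W+A)^{-1}$, two applications of the resolvent identity yield

$$\phi(W^+)-\phi(\tilde W)=u^\top G\big[\Xi+\Xi(W^++A)^{-1}\Xi\big]Gu\le(1+\|\Xi\|/\omega)\,u^\top G\Xi Gu .$$

Each date lies in an interior gap for at most $q$ shifts, and $u^\top G\tilde WGu\le1/\omega$. So for some shift $E\,u^\top G\Xi Gu\le q/(\omega\ell)$. For that shift the difference is $O_P(\rho/\omega^2)$.

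*Heavy gaps.* Put $g=(W^-+A)^{-1}u$ and $Y_i=(Z_i,U_i,Z_{i+1})$, omitting nonexistent blocks. Then

$$\phi(W^-)-\phi(W^+)\le g^\top(W^+-W^-)g\le\frac1N\sum_{i\text{ heavy}}|Y_i^\top g|^2 .$$

When $i$ is heavy, $g$ equals one of at most four vectors, obtained by prescribing whether $i-1$ and $i+1$ are heavy. Each has norm at most $1/\omega$. Each depends only on the $Z_j$ with $j\notin\{i,i+1\}$ and the $U_j$ with $|j-i|\ge2$, and is therefore independent of $Y_i$. Hölder's inequality and (B1) give

$$E\big[\mathbb 1\{i\text{ heavy}\}|Y_i^\top g|^2\big]\le C\omega^{-2}\ell\,P(i\text{ heavy})^{1-1/r}.$$

Summing over $i$ bounds the expected difference by $C\rho/\omega^2$. ∎

**Lemma 6.3.** *Fix $\omega\in(0,1]$ and let $\omega I\preceq A\preceq2I$ be deterministic. There is a deterministic matrix $\bar P_A$ with $\omega I\preceq\bar P_A\preceq3I$ such that*

$$\bar P_A=A+F(\bar P_A)+o(1),\qquad u^\top\big[(W+A)^{-1}-\bar P_A^{-1}\big]v\to0$$

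*in probability, and almost surely under (AS).*

*Proof.* Use the blocks of Lemma 6.2. They are i.i.d., their law does not depend on the shift, and $k\ell/N\to1$. Under (AS), take instead $k=N$ and $W^\circ=W$.

Let $G=(W^\circ+A)^{-1}$, let $G_i$ be the same inverse without block $i$, and put $\bar P_A=(EG)^{-1}$. The bounds on $\bar P_A$ follow from $G\preceq I/\omega$ and Jensen's inequality.

We have $0\le u^\top(G_i-G)u\le|Z_i^\top G_iu|^2/N$, and the right side has $L^r$ norm at most $C\ell/N$. Decomposing into martingale differences over the blocks and polarizing gives

$$\|u^\top(G-EG)v\|_{L^r}+\|u^\top(G_1-EG)v\|_{L^r}\le C(\ell/N)^\gamma .\tag{6.3}$$

Together with Lemma 6.2 and (6.1), this proves the convergence. Under (AS), (6.3) gives summable deviation probabilities.

Let $M_1=Z_1^\top G_1Z_1/N$ and $\bar M=Z_1^\top(EG)Z_1/N$. Since $Z_1^\top G=(I+M_1)^{-1}Z_1^\top G_1$, taking expectations in $I=(A+W^\circ)G$ yields

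$$I=A\,EG+\frac kNE\big[Z_1(I+M_1)^{-1}Z_1^\top G_1\big].$$

Condition on $Z_1$ and apply (6.3) to each entry of $M_1-\bar M$. Since $E|\tilde z_s||\tilde z_t|\le d$, we obtain

$$E\|M_1-\bar M\|\le C\ell^2(\ell/N)^\gamma\to0 .$$

No concentration of the entries of $\bar M$ is needed here.

The variable $\zeta=\|(I+M_1)^{-1}-(I+\bar M)^{-1}\|$ is at most $\min(1,\|M_1-\bar M\|)$. By Hölder's inequality, replacing $M_1$ by $\bar M$ changes any bilinear form of the identity above by at most

$$\frac kNE\big[|Z_1^\top u|\,|Z_1^\top G_1v|\,\zeta\big]\le C(E\zeta)^{1-1/r}\to0 .$$

After this replacement the expectation factorizes, and

$$I=A\,EG+(k\ell/N)\,\tilde F(\bar P_A)\,EG_1+o(1).$$

Now use $EG_1=EG+o(1)$, multiply by $\bar P_A$, and apply Lemma 6.1(c). ∎

### Proof of Lemma 2.1

*A strict subsolution.* Choose $\lambda\in(0,1]$ such that $P(W\succeq\lambda I)\ge1/2$ for large $n$. Evaluating the convergence in Lemma 6.3 on this event gives

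$$\|\bar P_A^{-1}\|\le\lambda^{-1}+o(1),\qquad \|\bar P_A^{-1}-\bar P_{A'}^{-1}\|\le\lambda^{-2}\|A-A'\|+o(1).$$

For small fixed $a>0$, the matrix $H=\bar P_{4aI}-\bar P_{aI}$ therefore has norm at most $Ca+o(1)$, with $C$ independent of $a$. Put $P_-=\bar P_{aI}-H$. Applying Lemma 6.1(b) to $\pm H$ gives

$$F(P_-)\succeq2F(\bar P_{aI})-F(\bar P_{4aI})-(Ca^2+o(1))I=P_-+(2a-Ca^2)I+o(1).$$

Fix $a$ small enough. Then, for large $n$,

$$F(P_-)\succeq P_-+aI,\qquad (\lambda/4)I\preceq P_-\preceq I .$$

The iterates of $F$ started at $P_-$ increase and are bounded by $I$. They converge to a fixed point $P_N\succeq P_-$.

*Stability.* Call $(P,B)$ *admissible* if $P=B+F(P)$, $\|B\|\le3$, and, for some $\lambda'\in(0,1]$, $P\succeq\lambda'I$ and $B\succeq-(a\lambda'/2)I$.

For such a pair, let $\theta\in[\lambda',1]$ be maximal with $P\succeq\theta P_-$. Lemma 6.1(a) gives $P\succeq B+\theta P_-+\theta aI\succ\theta P_-$, so $\theta=1$. Concavity then gives

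$$(\mathrm{Id}-F'(P))[P-P_-]\succeq B+aI\succeq(a/2)I .$$

Iterating this inequality and using $0\preceq P-P_-\preceq4I$, we find $\sum_{j\ge0}F'(P)^j[I]\preceq(8/a)I$. Hence $(\mathrm{Id}-F'(P))^{-1}$ exists, preserves order and has norm at most $8/a$.

For two admissible pairs, concavity gives $(\mathrm{Id}-F'(P_2))[P_1-P_2]\preceq B_1-B_2$, and likewise with the indices exchanged. Therefore

$$\|P_1-P_2\|\le(8/a)\|B_1-B_2\|.\tag{6.4}$$

This proves uniqueness and the stated bounds.

*Removing the regularization.* Drop the index $N$, and take $A=s^2I+sJ$ with small fixed $s>0$. By Lemma 6.3, (6.4) and Lemma 6.1(b),

$$\bar P_A-P=A+F'(P)[\bar P_A-P]+O(s^2)+o(1).$$

Thus $\bar P_A=P+sD+O(s^2)+o(1)$. It follows that

$$\bar P_A^{-1}=P^{-1}-sP^{-1}DP^{-1}+O(s^2)+o(1),$$

while

$$(W+A)^{-1}=W^{-1}-sW^{-1}JW^{-1}+O\big(s^2(1+\|W^{-1}\|)^3\big).$$

Compare bilinear forms using Lemma 6.3, and let $n\to\infty$ and then $s\downarrow0$ along a sequence. This gives $u^\top(W^{-1}-P^{-1})v\to0$. Subtracting this relation, dividing by $s$ and repeating gives $u^\top(W^{-1}JW^{-1}-P^{-1}DP^{-1})v\to0$. The lower right blocks yield the lemma. Under (AS), every step holds almost surely. ∎

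### Proof of Theorem 2.2

Put $h=T_n^{-1}e/(e^\top T_n^{-1}e)$. Then

$$V_{GMV}^{-1/2}\,\Gamma^\top\hat w_j=\hat\alpha_jh+(1-\hat\alpha_j)\beta,\qquad \hat R=e^\top T_n^{-1}e\;\beta^\top T_n\beta,\tag{6.5}$$

with $\hat\alpha_S=1$. Lemma 2.1 gives

$$|h|^2-(1+\Lambda_S)\to0,\qquad \frac{\beta^\top h-(1+\chi)}{|\beta|}\to0 .$$

With (6.2) it also gives $\hat R/R\to1$.

For $j\ne S$, the denominator of $1-\alpha_j$ is at least $R/C$. Hence $(1-\hat\alpha_j)/(1-\alpha_j)\to1$ and $(1-\alpha_j)|\beta|\le C$. So the vector in (6.5) is a combination of $h$ and $\beta/|\beta|$ with bounded coefficients. Its squared norm is $1+L_{\hat w_j}$, and expanding it proves the theorem. ∎

### Proof of Theorem 3.1

Let $T_{out}$ be the analogue of $T_m$ for the evaluation window. By stationarity and Lemma 2.1,

$$V_{GMV}\,\mathbf 1^\top S_{out}^{-1}\mathbf 1-1/\kappa_m\to0 .$$

Under (AS) this holds almost surely, since the summable bounds in Lemma 6.3 depend only on the law of the window.

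It remains to show $\hat V_w/V_w\to1$. By (6.5) and $V_w\ge V_{GMV}$, it suffices to prove $f_1^\top T_{out}f_2-f_1^\top f_2\to0$ for $f_1,f_2\in\{h,\beta/|\beta|\}$.

We may replace $x_t$ by $\tilde x_t$ in $T_{out}$. The $\tilde x_t$ with $t>n+q$ are independent of $h$, so the proof of (6.2) applies to them conditionally. This finishes the case $q=0$, including (AS). In general, by the Cauchy–Schwarz inequality, we only need

$$\frac1m\sum_{t=n+1}^{n+q}(\tilde x_t^\top h)^2\to0\quad\text{in probability.}\tag{6.6}$$

Apply Lemma 6.2 with $N=n$, block length $\lfloor\sqrt n\rfloor$, $u=(0,e^\top)^\top$, $\omega=\rho^{1/4}$ and $A=\omega I$. Here $\rho$ is bounded by a negative power of $n$. The blocks end before time $n-q$, so $g=(W^\circ+A)^{-1}u$ is independent of the $\tilde x_t$ with $t>n$.

For $0\preceq B\preceq I/\omega$ we have $|Bu|^2\le u^\top Bu/\omega$. With (6.1), this gives

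$$|g-W^{-1}u|^2=O_P(\Delta+\omega^2+\rho/\omega^3).$$

Let $g'$ consist of the last $p$ coordinates of $g$. Then $q\,|g'-T_n^{-1}e|^2\to0$ in probability. Moreover, over the $q$ dates in (6.6),

$$\frac1m\sum_t(\tilde x_t^\top g')^2=O_P(q/m),\qquad \frac1m\sum_t|\tilde x_t|^2=O_P(q).$$

Since $h$ is an $O_P(1)$ multiple of $T_n^{-1}e$, (6.6) follows. ∎

In the next two proofs we drop the index $N$ and write $c$ for $\lim p/N$. Put

$$s_0=\frac c{1-c},\qquad P_0=(1-c)I,\qquad M_0=\frac{Z^\top P_0^{-1}Z}N,\qquad M=\frac{Z^\top P^{-1}Z}N .$$

Note that $Z^\top Z=X^\top X+\mathbf 1\mathbf 1^\top$, and that the last term is negligible after division by $N$.

### Proof of Theorem 3.2

The hypothesis gives $E\|M_0-s_0I\|\to0$. By Hölder's inequality and (B1), $F(P_0)=P_0+o(1)$. Then (6.4) gives $P=P_0+o(1)$.

For $H\in\{I,J\}$, the matrix

$$(I+M)^{-1}\,(Z^\top P^{-1}HP^{-1}Z/N)\,(I+M)^{-1}$$

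is bounded, and its distance from $cI_\ell$ tends to zero in probability. Hölder's inequality now yields $F'(P)[H]=cI+o(1)$.

It follows that $(\mathrm{Id}-F'(P))[J+s_0I]=J+o(1)$, and so $D=J+s_0I+o(1)$. Hence

$$Q=(1-c)^{-1}I+o(1),\qquad Q^{(2)}=(1-c)^{-3}I+o(1).$$

Substitution in Theorems 2.2 and 3.1 completes the proof. ∎

### Proof of Theorem 3.3

Theorems 2.2 and 3.1 hold for all sequences $\Gamma$, so they apply conditionally on $O$. Write $\beta=e+\sqrt{L_b}f$, where $(e,f)$ is a uniformly distributed orthonormal pair. Bilinear forms of bounded matrices in $e$ and $f$ have variance $O(1/p)$. Therefore

$$\kappa^{-1}=\frac{\operatorname{tr}Q}p+o_P(1),\qquad 1+\Lambda_S=\frac{p\operatorname{tr}Q^{(2)}}{(\operatorname{tr}Q)^2}+o_P(1),\qquad \chi=o_P(|\beta|).\tag{6.7}$$

Also $\operatorname{tr}Q=\operatorname{tr}P^{-1}+O(1)$.

*Part 1.* Let $\nu$ be the expected spectral distribution of $M$. From $Ez_tz_t^\top=I$ and $\operatorname{tr}(P^{-1}F(P))=d$, we get

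$$\int s\,d\nu=\frac{\operatorname{tr}P^{-1}}N,\qquad \int\frac s{1+s}\,d\nu=\frac dN.\tag{6.8}$$

Jensen's inequality gives $\operatorname{tr}P^{-1}\ge d/(1-d/N)$; compare the leverage argument of Mourtada (2022) for independent data. Hence $\kappa\le1-c+o_P(1)$. With $N=m$ this proves the first inequality.

For the second, give the symmetric matrices the inner product $\langle A,B\rangle=\operatorname{tr}(P^{-1}AP^{-1}B)$. The formula for $F'=F'(P)$ shows that it is self-adjoint. Its Neumann series converges, so $\mathrm{Id}-F'$ is positive definite. The Cauchy–Schwarz inequality gives

$$(\operatorname{tr}Q)^2=\langle J,P\rangle^2\le\langle J,D\rangle\,\langle P,(\mathrm{Id}-F')P\rangle=\operatorname{tr}Q^{(2)}\Big(d-N\int\frac{s^2}{(1+s)^2}\,d\nu\Big).$$

By (6.8) and Jensen's inequality, the last factor is at most $d(1-d/N)$. Now (6.7) yields $\Lambda_S\ge s_0-o_P(1)$.

*Part 2.* By part 1, $R$ is bounded away from one with probability tending to one. At a cost of $o_P(1)$ in each $\Lambda(\alpha_j)$, we may assume $\chi=0$, $\kappa_n\le1-c$ and $\Lambda_S\ge s_0$. Then $R\ge(1+L_b)/(1-c)$, which implies

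$$\frac{L_b}{L_b+\Lambda_S}\le\frac{(1-c)L_b}{c+(1-c)L_b}\le\alpha_{BPS}\le\alpha_{FM}\le1 .$$

The quadratic $\Lambda$ increases to the right of $L_b/(L_b+\Lambda_S)$. This proves the ranking, and Theorem 3.1 transfers it to the empirical losses.

*Part 3.* Take $N=m$. By Theorem 3.1 and (6.7), consistency is equivalent to $\operatorname{tr}P^{-1}/d\to1/(1-c)$. The condition $\Theta_n\to0$ is equivalent to $\ell^{-1}E\|M_0-s_0I\|_*\to0$.

For $0\prec P'\preceq I$ and $M'=Z^\top P'^{-1}Z/N$, we claim that

$$\|F(P')-P_0\|_*\le\frac N\ell\,E\|M'-s_0I\|_* .\tag{6.9}$$

Put $B=(I+M')^{-1}-(1-c)I$ and $|B|=(B^2)^{1/2}$. Then

$$\|ZBZ^\top\|_*\le\operatorname{tr}(|B|Z^\top Z)\le N\operatorname{tr}(|B|M')\le N\|M'-s_0I\|_*,$$

which proves (6.9).

Suppose consistency holds. Integrate the identity

$$\frac{s_0}{1+s_0}+\frac{s-s_0}{(1+s_0)^2}-\frac s{1+s}=\frac{(s-s_0)^2}{(1+s)(1+s_0)^2}$$

against $\nu$. By (6.8), the integral of the left side tends to zero. The Cauchy–Schwarz inequality then gives

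$$\ell^{-1}E\|M-s_0I\|_*=\int|s-s_0|\,d\nu\to0 .$$

By (6.9), $\|P-P_0\|_*=o(N)$. Therefore

$$\ell^{-1}E\|M-M_0\|_*\le\|P^{-1}-P_0^{-1}\|_*/N\to0,$$

and $\Theta_n\to0$.

Conversely, suppose $\Theta_n\to0$. By (6.9), $E_0=F(P_0)-P_0$ has trace norm $o(N)$. Concavity of $F$ gives $P_0-P\preceq-(\mathrm{Id}-F')^{-1}[E_0]$. Convexity of the trace of the inverse, followed by self-adjointness, yields

$$\operatorname{tr}P^{-1}-\operatorname{tr}P_0^{-1}\le\langle I,P_0-P\rangle\le-\big\langle(\mathrm{Id}-F')^{-1}[I],E_0\big\rangle\le C\|E_0\|_*=o(N).$$

The matching lower bound was obtained in part 1. ∎

### Proof of Corollary 3.4

Sufficiency is Theorem 3.2. If the conclusions hold for every sequence $\Gamma$, they hold uniformly, and hence under a random orientation. Theorem 3.3 then gives $\Theta_n\to0$.

For $\ell=1$ we have $\Theta_n=E\big||x_0|^2/p-1\big|$. Since $|x_0|^2/p$ is nonnegative with mean one, $\Theta_n\to0$ is equivalent to $|x_0|^2/p\to1$ in probability. ∎

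### Proofs for Section 4

We first give a criterion for (B3). It uses random rounding, as in Livshyts (2021).

**Lemma 6.4.** *Suppose that for every unit $u$, the law of $u^\top x_t$ given $(\varepsilon_s)_{s<t}$ has a density bounded by a constant. Then $\|T_N^{-1}\|=O_P(1)$.*

*Proof.* Let $\mathbf X=(x_1,\dots,x_N)$. The event $\|\mathbf X\|_F^2\le K^2Np$ has probability at least $1-K^{-2}$. On it, suppose that $u^\top T_Nu\le\epsilon^2$ for some unit $u$, where $\epsilon\le1/2$.

Round the coordinates of $u$ independently and without bias to the lattice $(\epsilon/\sqrt p)\mathbb Z$. Some outcome $w$ satisfies $|w-u|\le\epsilon$ and $|\mathbf X^\top(w-u)|\le K\epsilon\sqrt N$. Round $u^\top\bar x_N$, whose modulus is at most $K\sqrt p$, to $a\in\epsilon\mathbb Z$. Then

$$|\mathbf X^\top w-a\mathbf 1|\le\theta\sqrt N,\qquad \theta=(K+2)\epsilon .$$

There are at most $K\sqrt p\,(C/\epsilon)^{p+1}$ possible pairs $(w,a)$. For each fixed pair, the conditional mean of $\exp\{-(w^\top x_t-a)^2/\theta^2\}$ is at most $C\theta$. So the displayed event has probability at most $(C\theta)^N$. Since $\lim p/N<1$, the union bound tends to zero when $\epsilon$ is small enough. ∎

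**Proof of Proposition 4.1.** *Part 1.* Rosenthal's inequality gives (B1), (B2) holds with $q=0$, and the law of large numbers gives $\Theta_n\to0$. The variable $(N/p)|\bar x_N|^2$ is an average of $p$ i.i.d. terms with mean one and bounded $r$-th moments. It is thus $O_P(1)$, with summable deviation probabilities if $r>2$.

We use the following theorem of Tikhomirov (2016). Let an $N\times d$ matrix have i.i.d. entries with a fixed nondegenerate law, and let $N/d$ be bounded below by a constant exceeding one. Then there are $c_1,c_2>0$ such that, for large $N$ and after adding any deterministic matrix, the smallest singular value exceeds $c_1\sqrt N$ with probability at least $1-e^{-c_2N}$.

Apply this to $(K\mathbf 1+\xi,\mathbf X^\top)$, where $\xi$ is an extra independent column. With probability at least $1-e^{-c_2N}$, the bound holds for infinitely many integers $K$. For those $K$,

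$$|a(\mathbf 1+\xi/K)+\mathbf X^\top w|\ge c_1\sqrt N|w|\quad\text{for all }a,w .$$

Letting $K\to\infty$ gives $T_N\succeq c_1^2I$. This proves (B3), and (AS) when $r>2$.

*Part 2.* The matrix $\Sigma$ is well conditioned, and (B1) holds by normality. We have $\Delta\le Cp\|\Phi\|^{2q}$, so (B2) holds with $q$ of order $\log n$. The autocovariances decay geometrically, so $E|\bar x_N|^2\le C$. Lemma 6.4 completes (B3).

Finally, $E\,x_0^\top x_k=\operatorname{tr}\Phi^k$. The trace norm dominates the modulus of the sum along any diagonal, so $\Theta_n\ge(1-k/\ell)|\operatorname{tr}\Phi^k|/p$.

*Part 3.* Iterating the variance recursion gives $E\sigma_{it}^4\le C$. Truncating it after $q$ lags gives a geometrically small error, so (B2) holds with $q$ of order $\log n$.

Given the past, $y_t$ is normal with covariance matrix $\Sigma_t=(\sigma_{it}\Omega_{ik}\sigma_{kt})_{i,k}\succeq I/C$, and $v^\top\Sigma_tv\le C\sum_iv_i^2\sigma_{it}^2$. Hence $\Sigma$ is well conditioned, (B1) holds with $r=2$, and Lemma 6.4 applies. Also $E|\bar x_N|^2=p/N$, which completes (B3).

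For $k\ge1$, conditioning on the past of time $k$ and using the Cauchy–Schwarz inequality gives $E(x_0^\top x_k)^2\le Cp$. The conditional variance of $|x_t|^2$ has mean

$$2E\operatorname{tr}\big[(\Sigma^{-1}\Sigma_t)^2\big]\le C\sum_{i,k}\Omega_{ik}^2\le Cp .$$

Its conditional mean is $\sum_{i,j}B_{ij}\sigma_{it}\sigma_{jt}$, where $B_{ij}=(\Sigma^{-1})_{ij}\Omega_{ij}$ and $\sum_j|B_{ij}|\le C$.

The maximal correlation between functions of two jointly Gaussian families equals their first canonical correlation (Kolmogorov and Rozanov, 1960). Since $\sigma_{it}$ depends only on the innovations of asset $i$, and $\Omega$ is well conditioned,

$$|\operatorname{Cov}(\sigma_{it}\sigma_{jt},\sigma_{kt}\sigma_{lt})|\le C\big(|\Omega_{ik}|+|\Omega_{il}|+|\Omega_{jk}|+|\Omega_{jl}|\big).$$

The conditional mean therefore has variance at most $C\sum_{i,k}|\Omega_{ik}|\le Cp^{3/2}$. Every entry of $X^\top X/p-I$ thus has $L^1$ norm $O(p^{-1/4})$, and $\ell\,\Theta_n\le C\ell^2p^{-1/4}\to0$. ∎

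**Proof of (4.1).** The assumptions hold with $q=0$, by conditional normality and Lemma 6.4. The law of $x_t$ is invariant under sign changes and under permutations of the last $p-1$ coordinates. By uniqueness, $P_n$ and $D_n$ are diagonal, with common values $\pi$ and $\varrho$ in those coordinates. In particular $\chi=0$.

With $\delta_n=c/\pi$, the law of large numbers gives

$$M=\delta_n\tau+o_P(1),\qquad z^\top P_n^{-1}D_nP_n^{-1}z/n=\delta_n\tau\varrho/\pi+o_P(1).$$

Up to $o(1)$, equations (2.2) in the last coordinates become

$$\pi=E\frac\tau{1+\delta_n\tau},\qquad \varrho=1+\frac\varrho\pi\,E\frac{\delta_n\tau^2}{(1+\delta_n\tau)^2}.$$

Hence $\delta_n\to\delta$ and $\pi/\varrho\to E[\tau/(1+\delta\tau)^2]$. In the coordinate of $e$, the entries of $P_n$ and $D_n$ are $\kappa_n$ and $1+\Lambda_S$. The two equations for that coordinate give (4.1). ∎

## References

Atanasov, A., Zavatone-Veth, J. A. and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

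Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18.

Bodnar, T., Parolya, N. and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. *European Journal of Operational Research* 266.

Bodnar, T., Parolya, N. and Thorsén, E. (2021). Is the empirical out-of-sample variance an informative risk measure for the high-dimensional portfolios? arXiv:2111.12532.

Deitmar, B. (2026). Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.

Ding, Y. and Zheng, X. (2022). High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation. arXiv:2211.10203.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Annals of Statistics* 38.

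El Karoui, N. (2013). On the realized risk of high-dimensional Markowitz portfolios. *SIAM Journal on Financial Mathematics* 4.

Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Frahm, G. and Memmel, C. (2010). Dominating estimators for minimum-variance portfolios. *Journal of Econometrics* 159.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *Journal d'Analyse Mathématique* 145.

Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance* 7.

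Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics* 4.

Moniri, B. and Hassani, H. (2024). Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50.

Niu, C., Liao, Z., Ling, Z. and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel Journal of Mathematics* 212.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

Xie, X. (2026). Radial Marchenko–Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.

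Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electronic Communications in Probability* 21.
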